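\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Heavy-Tailed Spherical $p$-Spin Model at Large Degree:\\
Sharp Limits of Single-Monomial Dominance and an Ising Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim showed that one monomial determines the ground state energy and the free energy of a heavy-tailed spherical spin glass whose mixture coefficients decay exponentially. We determine how far these formulas extend, for interactions among distinct spins and symmetric couplings with $\P(|J|>u)\sim u^{-\alpha}$. For the pure model of degree $p\to\infty$, $p\le n-1$, and every $\alpha>0$, we give a necessary and sufficient condition for the ground state formula. For $1<\alpha<2$ it is $n-p-2(1-1/\alpha)\log n\to\infty$. Beyond this threshold the optimal spins approach $\pm1$ and the ground state energy is that of an Ising L\'evy model of degree $n-p$; we also find the limit law in the critical window. For $\alpha>2$ the transition occurs at $p\sim c_\alpha n$, with $c_\alpha$ explicit. For a fixed infinite mixture and $\alpha<2$, we characterize the coefficients for which the ground state formula holds with a finite limit, and those for which the free energy formula does so at all temperatures. They may grow almost like $p^{p/2}$.
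\end{abstract}

\tableofcontents

\section{Introduction}
Spherical spin glasses were introduced for pair interactions by Kosterlitz, Thouless and Jones \cite{KTJ} and for $p$-body interactions by Crisanti and Sommers \cite{CS}. With Gaussian couplings, their energy is a collective effect of many small terms. Power-law couplings, studied for Ising spins by Cizeau and Bouchaud \cite{CB}, can change this on the sphere, because a configuration may put its entire norm on the few spins of one large coupling.

\medskip
\noindent\textbf{The single-monomial picture.}
Kim \cite{Kim25} developed this picture for mixed models with tail exponent $\alpha<2$. His Non-Intersecting Monomial Reduction keeps the largest couplings, whose index sets are disjoint, and expresses the free energy and the ground state energy through the best one of them \cite[Theorems 1.4 and 1.8]{Kim25}. The argument treats degrees $p=O(\log n)$. Higher degrees are discarded by assuming that the mixture coefficients decay exponentially. The sequel \cite{Kim26} identifies $\alpha=2p$ as the boundary of the picture for fixed $p$.

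\medskip
\noindent\textbf{Large degree: where the picture ends.}
The reduction meets two obstacles as $p$ grows. The Cauchy--Schwarz bound on the discarded terms loses a factor exponential in $p$. Moreover, for $p\gg\sqrt n$ even the two largest monomials intersect. Neither obstacle marks the true boundary. For symmetric couplings with a power tail we obtain the following.
\begin{itemize}
\item In the pure model with $p\to\infty$, the ground state formula holds exactly when an explicit parameter $\Lambda_{n,p}$ tends to zero. For $\alpha\le2$ it holds until $n-p$ is at most logarithmic in $n$. For $\alpha>2$ it holds up to a linear degree.
\item For $1<\alpha<2$, what replaces the dominant monomial is an Ising spin glass on the complements of the index sets.
\item For mixed models with $\alpha<2$, exponential decay can be replaced by necessary and sufficient conditions. Those for the ground state and for the free energy differ by a factor $\log p$.
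\end{itemize}

\medskip
\noindent\textbf{Context and related works.}
For $p=2$, dominance of the largest entry goes back to \cite{Sos,ABP}; see \cite{KL} for the free energy and \cite{RX} for other norms. Gaussian universality under a $2p$-th moment is due to Sawhney and Sellke \cite{SS}, and spectral questions for heavy-tailed tensors are studied in \cite{BI}. In these works the degree does not grow with $n$. Bounds for tensors of growing order with sub-Gaussian entries appear in \cite{DM}. The Ising L\'evy model is analyzed in \cite{JL,CKS}. Its large-degree limit is a version of Derrida's random energy model \cite{Der}; see \cite{Boe} for a physics treatment with power-law bonds.

The decomposition by size of the couplings follows \cite{Kim25}. Polynomials supported on sets with small intersections were used by Dixon \cite{Dix}; see also \cite{GMS}. Appendix~\ref{app:rem} adapts the second moment method for sparse generator matrix codes \cite{WMM}, combined with Frieze's concentration argument \cite{Fri}.

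\subsection{Main results}
\begin{defn}[Hamiltonian]
Let $J$ be symmetric with $u^\alpha\P(|J|>u)\to1$ as $u\to\infty$, where $\alpha>0$, and let $(J_I)_{I\subset[n]}$ be independent copies. Put $N_p=\binom np$ and $\sigma_I=\prod_{i\in I}\sigma_i$. Given weights $\gamma_p\ge0$, define for $\|\sigma\|_2^2=n$
\[
H_n(\sigma)=\sum_{p=2}^n\gamma_p\,p^{p/2}\,n^{-(p-2)/2}N_p^{-1/\alpha}\sum_{|I|=p}J_I\sigma_I .
\]
On the unit sphere $\Sp\subset\mathbb R^n$ this becomes
\[
h(x)=\frac{H_n(\sqrt n\,x)}n=\sum_Ia_Iw_I(x),\qquad
a_I=\gamma_{|I|}N_{|I|}^{-1/\alpha}J_I,\qquad w_I(x)=|I|^{|I|/2}x_I .
\]
Here $\max_\Sp|w_I|=1$. With $\mu$ the uniform probability measure on $\Sp$, set
\[
G_n=\max_{\Sp}h,\qquad A_n=\max_I|a_I|=|a_{I_*}|,\qquad F_n(\beta)=\frac1n\log\int e^{\beta nh}\,d\mu .
\]
The \emph{pure model} has $\gamma_p=1$ for one degree $p=p(n)$ and all other weights zero. We then write $k=n-p$ and $N=N_p$.
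\end{defn}

The mixture coefficient called $\alpha(p)$ in \cite{Kim25} is our $\gamma_pp^{p/2}$. The ground state formula of that paper gives $G_n=A_n+\oP(1)$.

\begin{defn}[Threshold parameter]
Let $\rho_p=(p/n)^{p/2}$ and $\Lambda=\Lambda_{n,p}=\rho_pK$, where $K$ is given in Table~\ref{tab}. For $\alpha<2$ it depends only on $n$, and we write $K=K_n$. For $\alpha>2$ let $c_\alpha\in(0,1)$ be the unique solution of
\[
\alpha=2+\frac{2c\log c}{(1-c)\log(1-c)} .
\]
\end{defn}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Tail exponent & $K$ & When $\Lambda\to0$, given $p\to\infty$\\
\midrule
$\alpha<1$ & $1$ & iff $k\to\infty$\\
$\alpha=1$ & $\log n$ & iff $k-2\log\log n\to\infty$\\
$1<\alpha<2$ & $n^{1-1/\alpha}$ & iff $k-2(1-1/\alpha)\log n\to\infty$\\
$\alpha=2$ & $\sqrt{n\log(eN/n)}$ & iff $k-\log n-2\log\log n\to\infty$\\
$\alpha>2$ & $\sqrt n\,N^{1/2-1/\alpha}$ & yes if $\lim p/n<c_\alpha$, no if $\lim p/n>c_\alpha$\\
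\bottomrule
\end{tabular}
\caption{The threshold in the degree $p=n-k$.}\label{tab}
\end{table}

We say that an event holds with high probability (w.h.p.) if its probability tends to one.

\begin{thm}[Sharp threshold in the degree]\label{thm:pure}
Let $\alpha>0$, and consider the pure model with $p\to\infty$ and $p\le n-1$. Then
\[
G_n-A_n\to0\ \text{in probability}\quad\Longleftrightarrow\quad\Lambda_{n,p}\to0 .
\]
In that case the maximizers of $h$ satisfy $\sum_i(\sqrt p\,|x_i|-\one_{i\in I_*})^2=\oP(1)$. If $\alpha>1$, then $G_n\ge c\Lambda$ w.h.p., with $c>0$ depending only on the law of $J$.
\end{thm}

Thus the localized phase, which begins at $p=\alpha/2$ by \cite{Kim26}, has a second boundary at large degree. Away from it, the equal Gibbs weights described in \cite[Theorem 1.5]{Kim25} persist at low temperature, even when there are exponentially many of them.

\begin{thm}[Gibbs weights]\label{thm:gibbs}
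In the pure model with $p\le n-1$, assume $p/\log n\to\infty$ and $\log\Lambda/\log n\to-\infty$. Let $\beta_n\le n$ and $\beta_n/\log p\to\infty$. Under the Gibbs measure proportional to $e^{\beta_nnh}d\mu$, each of the $2^{p-1}$ sign patterns of $(x_i)_{i\in I_*}$ with $a_{I_*}x_{I_*}>0$ has weight $(1+\oP(1))2^{1-p}$, uniformly over the patterns.
\end{thm}

To describe the other side of the threshold, introduce the largest absolute energy of the Ising model on the complements,
\[
M_n=\max_{s\in\{\pm1\}^n}\Big|\sum_{|S|=k}a_{[n]\setminus S}\,s_S\Big| .
\]
For $k=2$ this is the L\'evy model of \cite{CB,JL,CKS}, up to normalization. For $1<\alpha<2$ put
\[
C_\alpha=\int_0^\infty\log\cosh(t^{-1/\alpha})\,dt,\qquad
E_\alpha=\alpha\,C_\alpha^{1/\alpha}\Big(\frac{\log2}{\alpha-1}\Big)^{1-1/\alpha}.
\]

\begin{thm}[Ising phase and critical window]\label{thm:ising}
Let $1<\alpha<2$, and consider the pure model with $p\to\infty$ and $p\le n-1$.
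\begin{enumerate}
\item[(i)] $G_n=\max\{A_n,\rho_pM_n\}+\oP(1+\Lambda)$.
\item[(ii)] If $\Lambda\to\infty$, the maximizers of $H_n$ satisfy $\sum_{i=1}^n(|\sigma_i|-1)^2=\oP(1)$.
\item[(iii)] If $k\to\infty$, then $G_n=\max\{A_n,E_\alpha\Lambda\}+\oP(1+\Lambda)$.
\end{enumerate}
In particular, along any subsequence with $k-2(1-1/\alpha)\log n\to z\in\mathbb R$,
\[
G_n\Rightarrow\max\{X,\,E_\alpha e^{-z/2}\},\qquad\text{where }\P(X\le t)=e^{-t^{-\alpha}}\text{ for }t>0 .
\]
\end{thm}

We turn to mixed models. For $t\ge0$ let
\[
f_p(t)=\sup_{0\le q<1}\Big\{tq^{p/2}+\frac12\log(1-q)\Big\}.
\]
This is the single-monomial free energy of \cite{Kim25}, in the variational form of \cite{Kim26}, with its argument rescaled by $p^{p/2}$.

\begin{defn}
For $\alpha<2$, a nonnegative sequence $(b_p)_{p\ge2}$ is \emph{admissible} if $\sum_pb_p^\alpha<\infty$ and $b_pK_p\to0$ as $p\to\infty$.
\end{defn}

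\begin{thm}[Optimal conditions on the mixture]\label{thm:mixed}
Let $0<\alpha<2$, let $(\gamma_p)$ be independent of $n$, and let $X_p$ be independent copies of the Fr\'echet variable $X$.
\begin{enumerate}
\item[(a)] The sequence $G_n$ is tight and satisfies $G_n=A_n+\oP(1)$ if and only if $(\gamma_p)$ is admissible. Then $G_n\Rightarrow\sup_p\gamma_pX_p$.
\item[(b)] If $(\gamma_p/\log p)$ is admissible, then for every $\beta>0$
\[
F_n(\beta)=\max_If_{|I|}(\beta|a_I|)+\oP(1),\qquad F_n(\beta)\Rightarrow\sup_pf_p(\beta\gamma_pX_p)<\infty .
\]
Otherwise $F_n(\beta)$ is not tight for any sufficiently large $\beta$.
\end{enumerate}
\end{thm}

For example, with coefficients $\alpha(p)=p^{p/2-s}$, the conclusion of (a) holds exactly when $s>1/\alpha$. Now let $1<\alpha<2$. For $s=1/\alpha$ the free energy has a finite limit at every temperature, although $G_n\to\infty$. If $\gamma_{2^j}=j^{-2}$ and all other weights vanish, both candidate limits are finite, yet the conclusions of (a) and (b) both fail.

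\begin{rem}[Scope]
Unlike \cite{Kim25}, we assume symmetry, allow no slowly varying factor in the tail, and give no rates of convergence. We make no claim about Gibbs weights in the mixed model. Some centering is necessary for Theorem~\ref{thm:pure}. If $1<\alpha<2$ and $\E J>0$, the value of $h$ at the constant vector is $(\E J+\oP(1))\rho_pN^{1-1/\alpha}$, which diverges when $p/n$ tends to a constant close enough to $1$.
\end{rem}

\subsection{Sketch of proof}
Every monomial of degree $p$ has absolute value $\rho_p$ on the hypercube $\{\pm n^{-1/2}\}^n$. Optimizing over signs produces an energy of order $\rho_pK=\Lambda$, which gives the lower bounds.

The main work is to show that no other part of the sphere competes. We replace disjointness of the largest monomials by an inequality that holds for any polynomial number of random monomials of large degree, however much they intersect. At each point, their absolute values sum to $O(1)$ after subtracting from each a background of order $\rho_p$ that decays away from the hypercube. For the remaining couplings we show that the variance also decays away from the hypercube. Chaining then costs $\sqrt n$ in place of $\sqrt{n\log n}$, and this makes the criterion exact.

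\subsection{Organization of the paper}
Section~\ref{sec:single} collects basic estimates. Section~\ref{sec:inter} treats intersecting monomials and bounds the small couplings. Section~\ref{sec:main} proves the main theorems. Appendix~\ref{app:tech} proves the lemmas of Section~\ref{sec:single}, and Appendix~\ref{app:rem} identifies $E_\alpha$.

\section{Notation and single monomial estimates}\label{sec:single}
Constants $c,C>0$ do not depend on $n$, $p$ or $x$, and $n$ is large. We write $\|g\|_\infty$ and $\|g\|_\square$ for the maximum of $|g|$ on $\Sp$ and on $\{\pm n^{-1/2}\}^n$. The parts of $h$ with $|a_I|\le\tau$ and $|a_I|>\tau$ are $h^{\le\tau}$ and $h^{>\tau}$. For $x\in\Sp$ put
\[
|x|=(|x_i|)_i,\qquad \delta=\delta(x)=(1-\sqrt n\,|x_i|)_i,\qquad e_I=|I|^{-1/2}\one_I .
\]
The distance from $x$ to the hypercube is $\|\delta\|_2/\sqrt n$. A cap of Euclidean radius $r\le1$ has measure between $(r/3)^n$ and $r^{n-1}$. The functional $\Phi(g)=n^{-1}\log\int e^{ng}d\mu$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$.

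Since $\P(|J|>t)\le Ct^{-\alpha}$ for all $t>0$, we have for $|I|=p$
\begin{equation}\label{eq:tail}
N_p\P(|a_I|>t)\le C\gamma_p^\alpha t^{-\alpha}.
\end{equation}
For $0<u\le\tau\le1$ define $m_p=N_p\E[|a_I|;u<|a_I|\le\tau]$ and $v_p=v_p(u)=N_p\E[a_I^2;|a_I|\le u]$. Integrating \eqref{eq:tail} gives
\begin{equation}\label{eq:mom}
v_p\le C\gamma_p^\alpha u^{2-\alpha}\quad(\alpha<2),\qquad
m_p\le C\gamma_p^\alpha\cdot
\begin{cases}\tau^{1-\alpha},&\alpha<1,\\ \log(e/u),&\alpha=1,\\ u^{1-\alpha},&\alpha>1.\end{cases}
\end{equation}
In the pure model with $p\le n-1$, the points $|a_I|$ converge to a Poisson process of intensity $\alpha t^{-\alpha-1}dt$. In particular $A_n\Rightarrow X$, and the two largest limit points are distinct.

With $k=n-p$ we have $e^{-k/2}\le\rho_p\le e^{-pk/(2n)}$. Hence $\sum_p\rho_p\le C$, and $\rho_p\sim e^{-k/2}$ for $k\le\log^2n$. By concavity of $p\log(n/p)$, for fixed $P$,
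\begin{equation}\label{eq:rho}
\rho_p\le n^{-P/3}\qquad\text{for }P\le p\le n-\log^2n .
\end{equation}
As $K\le Cn$ for $\alpha\le2$, these facts give the first four rows of Table~\ref{tab}.

For $\alpha>2$, the bounds $(n/k)^k\le N\le(en/p)^p$ show that $\Lambda\to\infty$ if $k=o(n)$, and that $\Lambda^2\le n\rho_p^{2/\alpha}$ if $p\le e^{-\alpha}n$. If $p/n\to c\in(0,1)$, Stirling's formula gives
\[
n^{-1}\log\Lambda^2\to\tfrac2\alpha\,c\log c-(1-\tfrac2\alpha)(1-c)\log(1-c).
\]
The ratio in the definition of $c_\alpha$ is the decreasing function $-\log c/(1-c)$ divided by the increasing function $-\log(1-c)/c$, and it runs from $\infty$ to $0$. This gives the uniqueness of $c_\alpha$ and the last row. We record that, for every $\alpha$,
\begin{equation}\label{eq:lowp}
p\to\infty\text{ and }p<e^{-\alpha}n\quad\Longrightarrow\quad\Lambda=n^{-\omega(1)} .
\end{equation}

\begin{lem}\label{lem:mono}
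For $|I|=p$ and $x\in\Sp$,
\begin{align}
|w_I(x)|&\le\langle e_I,|x|\rangle^p\le\exp\big(-\tfrac p2\,\||x|-e_I\|_2^2\big),\label{eq:m1}\\
|w_I(x)|&\le\rho_p\exp\big(\langle\one_{I^c},\delta\rangle-\tfrac12\|\delta\|_2^2\big).\label{eq:m2}
\end{align}
For every realization, $G_n\ge A_n$ and $F_n(\beta)\ge\max_I\Phi(\beta a_Iw_I)$.
\end{lem}

Call sets $I,I'$ of sizes $p\le q$ \emph{separated} if $|I'\setminus I|\ge q(n-p)/(2n)$. Then $\|e_I-e_{I'}\|_2^2\ge(n-p)/(2n)$, so \eqref{eq:m1} and the triangle inequality give
\begin{equation}\label{eq:sep}
\min\{|w_I(x)|,|w_{I'}(x)|\}\le e^{-p(n-p)/(16n)}\qquad\text{for all }x\in\Sp .
\end{equation}
By the Chernoff bound for the hypergeometric law, independent uniform sets of these sizes fail to be separated with probability at most $e^{-p(n-p)/(8n)}$.

\begin{lem}\label{lem:var}
We have $\sum_{|I|=p}w_I(x)^2\le N_p\rho_p^2\le e^p$. If $p\ge e^{-\alpha}n$, then also
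\[
\sum_{|I|=p}w_I(x)^2\le CN_p\rho_p^2\,e^{-c\|\delta(x)\|_2^2}.
\]
\end{lem}

\begin{lem}\label{lem:chain}
Let $(c_I)$ be real numbers indexed by nonempty sets of size at most $m\le n$. Put $\psi(x)=(c_Iw_I(x))_I$ and $V(x)=\|\psi(x)\|_2$.
\begin{enumerate}
\item[(a)] The map $\psi$ is $C\sqrt m\,\|V\|_\infty$-Lipschitz on $\Sp$.
\item[(b)] If $V(x)\le\eta+se^{-c\|\delta(x)\|_2^2}$ on $\Sp$, with $\eta,s\ge0$, and $\xi_I$ are independent uniform signs, then
\[
\E\Big\|\sum_I\xi_Ic_Iw_I\Big\|_\infty\le C\big(\eta\sqrt{n\log n}+s\sqrt n\big),
\]
where $C$ depends only on $c$.
\end{enumerate}
\end{lem}

The last lemma is the free energy computation for non-intersecting monomials from \cite{Kim25,Kim26}, with the uniformity in the degree that we need.

\begin{lem}\label{lem:nim}
Let $I_j$ be disjoint sets of sizes $p_j\ge2$ with $\sum_jp_j\le\sqrt n$, and let $|c_j|\le\frac14\log n$. Then, uniformly,
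\[
\Phi\Big(\sum_jc_jw_{I_j}\Big)\le\max_jf_{p_j}(|c_j|)+o(1).
\]
For fixed $p=|I|$ and bounded $t$, $\Phi(tw_I)=f_p(|t|)+o(1)$. Moreover $f_p(t)=0$ for $0\le t\le\frac14\log p$, and $f_p(t)\ge\frac12(t-\log p)$ for all $t\ge0$.
\end{lem}

\section{Energy landscape of intersecting monomials}\label{sec:inter}
\subsection{Sparse random families}
A \emph{random family} $\cI$ contains each set $I$ independently, with a probability that depends only on $|I|$. The sets whose couplings lie in a given range form such a family. We will repeatedly use the following \emph{pair bound}. If two independent uniform sets of any relevant sizes have some property with probability at most $\pi$, then the probability that two distinct members of $\cI$ have it is at most $(\E|\cI|)^2\pi$.

\begin{lem}\label{lem:sparse}
For every $D>0$ there are $P_0$ and $C$ with the following property. If $\cI$ is a random family of sets of size at least $P_0$ and $\E|\cI|\le n^D$, then w.h.p.
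\[
\sum_{I\in\cI}\Big(|w_I(x)|-C\rho_{|I|}\,e^{-\|\delta(x)\|_2^2/4}\Big)_+\le C\qquad\text{for all }x\in\Sp .
\]
\end{lem}

\begin{proof}
Let $t=\lceil4D\rceil+1$ and $P_0=2t$. Call a degree $p$ \emph{low} if $p\le n^{1/4}$, \emph{high} if $p\ge n-\log^2n$, and \emph{middle} otherwise. Two independent uniform sets of size at most $n^{1/4}$ share $t$ points with probability at most $n^{-t/2}$. For middle degrees, $p(n-p)/n\ge\frac12\log^2n$. By Markov's inequality and the pair bound, the following hold w.h.p.:
\begin{itemize}
\item $|\cI|\le n^{D+1}$, and any two members of middle degree are separated;
\item any two members of low degree share fewer than $t$ points;
\item the complements of any two members of high degree share fewer than $t$ points.
\end{itemize}
Fix $x\in\Sp$. We bound the contribution of each class.

\emph{Low degrees.} The geometric mean of $x_T^2$ over the $t$-subsets $T$ of $I$ is $|x_I|^{2t/p}$. Since $p\ge2t$ and $|w_I|\le1$,
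\[
|w_I(x)|\le|w_I(x)|^{2t/p}\le p^t\binom pt^{-1}\sum_{T\subset I,\,|T|=t}x_T^2\le2^t\,t!\sum_{T\subset I,\,|T|=t}x_T^2 .
\]
Each $T$ occurs for at most one $I$, and $t!\sum_{|T|=t}x_T^2\le\|x\|_2^{2t}=1$. So this class contributes at most $2^t$.

\emph{Middle degrees.} By \eqref{eq:sep}, all members but at most one satisfy $|w_I(x)|\le e^{-\log^2n/32}$. So this class contributes at most $2$.

\emph{High degrees.} Write $S=I^c$ and $k=|S|$. Call $S$ exceptional if $\langle\one_S,\delta\rangle>\sqrt{t+1}\,\|\delta\|_2$. If $S$ is not exceptional, \eqref{eq:m2} gives $|w_I(x)|\le e^{t+1}\rho_{|I|}e^{-\|\delta\|_2^2/4}$, and $I$ contributes nothing once $C\ge e^{t+1}$.

The empty set is not exceptional. For $k\ge1$, the average of the indicators of any $k$ of our complements of size $k$ has squared norm at most $1+t$. By Cauchy--Schwarz they cannot all be exceptional. So there are fewer than $k$ exceptional sets of size $k$.

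Since $\rho_{|I|}e^{k/2}\le2$, completing the square in \eqref{eq:m2} gives $|w_I(x)|\le2\exp(-\frac12\|\delta-\one_S\|_2^2)$. Let $S_0$ be a complement whose indicator is closest to $\delta$. Every other $S$ satisfies
\[
\|\delta-\one_S\|_2^2\ge\tfrac14\|\one_S-\one_{S_0}\|_2^2\ge\tfrac14(k-t).
\]
The exceptional sets therefore contribute at most $1+\sum_{k\ge1}2ke^{-(k-t)/8}\le C$.
\end{proof}

\subsection{The small couplings}
In this subsection the weights $\gamma_p$ may depend on $n$. Put $\ell_p=\log n$ for $p<e^{-\alpha}n$, and $\ell_p=1$ otherwise.

\begin{prop}\label{prop:rem}
Fix $B,\Gamma>0$. There are $P_0$ and $C$ such that the following holds. Suppose that $\sum_p\gamma_p^\alpha\le\Gamma$, that $\gamma_p=0$ for $p<P_0$, and that $n^{-B}\le u\le\tau\le1$. Then, for an event $\Omega_n$ of probability $1-o(1)$,
\[
\E\big[\|h^{\le\tau}\|_\infty;\Omega_n\big]\le C\Big(\tau+u\sqrt{n\log n}+\sum_p\rho_pm_p+\Big(n\sum_p\ell_p\rho_p^2v_p\Big)^{1/2}\Big).
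\]
\end{prop}

\begin{proof}
Put $u'=u/n$. By \eqref{eq:tail}, Lemma~\ref{lem:sparse} applies to $\{I:|a_I|>u'\}$ with $D=\alpha(B+1)+1$. On its event,
\begin{equation}\label{eq:l1}
\|h^{\le\tau}-h^{\le u}\|_\infty\le C\tau+C\sum_{u<|a_I|\le\tau}\rho_{|I|}|a_I| ,
\end{equation}
and the last sum has mean $\sum_p\rho_pm_p$.

It remains to bound $h^{\le u}$. Let $V_1(x)^2$ and $V_2(x)^2$ be the sums of $a_I^2w_I(x)^2$ over $u'<|a_I|\le u$ and over $|a_I|\le u'$. On the same event, the triangle inequality in $\ell^2$ gives
\begin{equation}\label{eq:V1}
V_1(x)\le Cu+Ce^{-\|\delta\|_2^2/4}\Big(\sum_{|a_I|\le u}\rho_{|I|}^2a_I^2\Big)^{1/2}.
\end{equation}
The sum in parentheses has mean $\eta^2+s^2$, where
\[
\eta^2=\sum_{p<e^{-\alpha}n}\rho_p^2v_p,\qquad s^2=\sum_{p\ge e^{-\alpha}n}\rho_p^2v_p .
\]

By Lemma~\ref{lem:var}, $\E V_2(x)^2\le\eta^2+Cs^2e^{-c\|\delta\|_2^2}$. The variable $Y=V_2(x)^2/u'^2$ is a sum of independent terms in $[0,1]$, so $\E e^Y\le e^{2\E Y}$. Consequently
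\[
\P\big(V_2(x)^2>2\E V_2(x)^2+u^2\big)\le e^{-n^2}.
\]
W.h.p.\ this deviation occurs at no point of a fixed $n^{-1}$-net of size at most $(3n)^n$. Moving from $x$ to a nearest net point changes $V_2$ by at most $Cn^{-1/2}\|V_2\|_\infty$, by Lemma~\ref{lem:chain}(a), and changes $\delta$ by at most $1$ in norm. It follows first that $\|V_2\|_\infty\le C(u+\eta+s)$, and then that
\begin{equation}\label{eq:V2}
V_2(x)\le C\big(u+\eta+sn^{-1/2}+se^{-c'\|\delta(x)\|_2^2}\big)\qquad\text{for all }x\in\Sp .
\end{equation}

Let $\Omega_n$ be the intersection of the two events used above. It depends only on $(|a_I|)$, and given these values the signs are independent and uniform. Apply Lemma~\ref{lem:chain}(b) conditionally, using \eqref{eq:V1} and \eqref{eq:V2}, and then Jensen's inequality. This gives
\[
\E[\|h^{\le u}\|_\infty;\Omega_n]\le C\big((u+\eta)\sqrt{n\log n}+s\sqrt n\big),
\]
which completes the proof.
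\end{proof}

\begin{cor}\label{cor:mix}
Let $\alpha<2$ and $\sum_p\gamma_p^\alpha\le\Gamma$. Put $\bar\gamma=\max\{n^{-1},\max_{n-\log^2n\le p\le n}\gamma_p\}$, and assume $\bar\gamma\le1$ and $n^{-1/\alpha}\le\tau\le1$. Then, for an event $\Omega_n$ of probability $1-o(1)$,
\[
\E\big[\|h^{\le\tau}\|_\infty;\Omega_n\big]\le C\big(\tau^{1-\alpha/2}+n^{-c}+\bar\gamma K_n\big).
\]
\end{cor}

\begin{proof}
Take $B=1+1/\alpha$, $u=\bar\gamma n^{-1/\alpha}$ and $P=\max\{P_0,9\}$. By Cauchy--Schwarz and Lemma~\ref{lem:var}, a degree $p<P$ contributes at most $(e^pv_p(\tau))^{1/2}\le C\tau^{1-\alpha/2}$ in mean.

Apply Proposition~\ref{prop:rem} to the other degrees. We have $u\sqrt{n\log n}\le n^{-c}$. For $P\le p<n-\log^2n$, \eqref{eq:mom} and \eqref{eq:rho} give $\rho_p\le n^{-3}$, $m_p\le C\gamma_p^\alpha n^2$ and $v_p\le C\gamma_p^\alpha$. These degrees contribute $O(1/n)$. For the high degrees, $\ell_p=1$, and \eqref{eq:mom} gives $\sqrt{nv_p}\le C\bar\gamma K_n$ and $m_p\le C(\bar\gamma K_n+\tau)$. When $\alpha<1$ the last bound uses $\bar\gamma^\alpha\tau^{1-\alpha}\le\bar\gamma+\tau$. We conclude with $\sum_p\rho_p\le C$.
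\end{proof}

\section{Sharp thresholds for the heavy-tailed model}\label{sec:main}
In the first three subsections the model is pure, and $\rho=\rho_p$.

\subsection{Under the threshold}
Suppose that $p\to\infty$ and $k\to\infty$, so that $pk/n\to\infty$. For fixed $\tau$, the expected number of sets with $|a_I|>\tau$ is bounded. By the pair bound they are pairwise separated w.h.p. Hence \eqref{eq:sep} gives
\begin{equation}\label{eq:top}
|h^{>\tau}(x)|\le\max_I|a_Iw_I(x)|+\oP(1)\qquad\text{uniformly on }\Sp .
\end{equation}

\begin{prop}\label{prop:under}
If $p\to\infty$ and $\Lambda\to0$, then $|h(x)|\le\max_I|a_Iw_I(x)|+\oP(1)$ uniformly on $\Sp$.
\end{prop}

\begin{proof}
Since $\Lambda\ge e^{-k/2}$, we have $k\to\infty$. Apply Proposition~\ref{prop:rem} with $u=n^{-1/\alpha}$ if $\alpha<2$, and with $u=(\sqrt n\log n)^{-1}$ if $\alpha\ge2$. Then $u\sqrt{n\log n}\to0$.

We have $nv_p\le CK^2$. For $\alpha<2$ this follows from \eqref{eq:mom}. For $\alpha=2$ we have $v_p\le C(1+\log_+(u\sqrt N))$, and for $\alpha>2$ we have $v_p\le N^{1-2/\alpha}\E J^2$. Together with \eqref{eq:lowp}, this gives $n\ell_p\rho^2v_p\to0$.

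Next we check that $\rho m_p\to0$. If $k\ge\log^2n$, then $\rho=n^{-\omega(1)}$ and $m_p=n^{O(1)}$. Suppose $k<\log^2n$. Then $\alpha\le2$, because $\Lambda\to0$. For $\alpha<2$, \eqref{eq:mom} gives $m_p\le CK$. For $\alpha=2$ we must have $k\ge\log n$, so again $m_p\le C\sqrt n\log n\le CK$.

Markov's inequality now gives $\limsup_n\P(\|h^{\le\tau}\|_\infty>\sqrt\tau)\le C\sqrt\tau$. Combine this with \eqref{eq:top} and let $\tau\to0$.
\end{proof}

\subsection{Above the threshold: lower bound on the hypercube}
We use Sudakov minoration for Bernoulli processes \cite{Tal}. If $T$ is a finite set of vectors with pairwise $\ell^2$ distances at least $r$ and all coordinates at most $b$ in absolute value, then for independent uniform signs $\xi_i$,
\begin{equation}\label{eq:sud}
\E\max_{t\in T}\sum_i\xi_it_i\ge c\min\{r\sqrt{\log|T|},\,r^2/b\}.
\end{equation}

\begin{prop}\label{prop:lower}
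Let $\alpha>1$ and $2\le p\le n-1$. Then $\max_{s\in\{\pm1\}^n}h(s/\sqrt n)\ge c\Lambda$ w.h.p.
\end{prop}

\begin{proof}
Put $u=Ln^{-1/\alpha}$ and $v=v_p(u)$, where $L$ is a large constant. The corresponding truncation level for $J$ is $U=L(N/n)^{1/\alpha}\ge L$. Hence $\P(U/2<|J|\le U)\ge cU^{-\alpha}$, and
\begin{equation}\label{eq:vlow}
v\ge cnu^2,\qquad nv\ge cK^2 .
\end{equation}
For $\alpha<2$ the second bound follows from the first. For $\alpha=2$ it follows from $\E[J^2;|J|\le U]\ge c\log U$, and for $\alpha>2$ from $\E[J^2;|J|\le U]\ge c$.

For small $c_1>0$, a random choice gives a set $T\subset\{\pm1\}^n$ of size $\lceil e^{c_1n}\rceil$ with all Hamming distances in $[n/4,3n/4]$. Let $s\ne s'$ belong to $T$, and put $y_i=s_is_i'$. Choose a uniform $p$-set $I$, and obtain $I'$ by exchanging a uniform $i\in I$ with a uniform $j\notin I$. Then $I'$ is uniform, and $\P(y_I\ne y_{I'})=\P(y_i\ne y_j)\ge3/8$. So $s_I\ne s_I'$ for at least $3N/16$ sets $I$.

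By \eqref{eq:vlow} and Chernoff's bound, outside an event of probability $e^{-c_2n}$,
\[
\sum_{|a_I|\le u,\ s_I\ne s'_I}a_I^2\ge\frac v{16},\qquad\sum_{|a_I|\le u}a_I^2\le2v .
\]
If $c_1<c_2/4$, this holds w.h.p.\ for all pairs in $T$. Condition on such values of $(|a_I|)$, and let $Z=\max_{s\in T}\sum_{|a_I|\le u}a_Is_I$. By \eqref{eq:sud} and \eqref{eq:vlow}, its conditional mean is at least $c\sqrt{nv}$. By the Efron--Stein inequality, its conditional variance is at most $Cv$. Hence $Z\ge cK$ w.h.p.

At a maximizer of $Z$, the terms with $|a_I|>u$ still have independent uniform signs. Their sum has conditional variance
\[
\sum_{|a_I|>u}a_I^2=\OP(\log n+n^{1-2/\alpha}).
\]
This is $\oP(K^2)$, because $K^2\ge n^{2-2/\alpha}$. Multiplying by $\rho$ completes the proof.
\end{proof}

\begin{prop}\label{prop:fail}
Let $\alpha>0$, $p\to\infty$, $p\le n-1$ and $\Lambda\ge\lambda>0$. Then $\liminf_n\P(G_n-A_n\ge\eps)>0$ for some $\eps>0$.
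\end{prop}

\begin{proof}
For every $\eps>0$, $\P(A_n\le\eps)$ has a positive limit. So it suffices to show that $G_n\ge c\lambda$ w.h.p. For $\alpha>1$ this is Proposition~\ref{prop:lower}.

Let $\alpha\le1$. By \eqref{eq:rho}, $k\le\log^2n$. Put $u=n^{-1/(4\alpha)}$. The expected number of sets with $|a_I|>u$ is $O(n^{1/4})$. Their complements are nonempty, and w.h.p.\ they are disjoint and do not cover $[n]$. Since $s_I=s_{[n]}s_{I^c}$, we can choose $s$ with $s_{[n]}=1$ and $a_Is_I=|a_I|$ for all these sets. The remaining part of $\sum_Ia_Is_I$ has second moment $v_p(u)\to0$. Thus
\[
G_n\ge\rho\sum_{|a_I|>u}|a_I|-\oP(1).
\]
If $\alpha=1$, the terms with $u<|a_I|\le1$ have total mean $(\frac14+o(1))\log n$ and bounded variance, so $G_n\ge c\lambda$ w.h.p.

If $\alpha<1$, we conclude directly. Here $\rho\ge\lambda$. By Poisson convergence, with probability bounded below, $A_n\le2$ and more than $4/\lambda$ of the $|a_I|$ exceed $1$. On this event $G_n-A_n\ge2-\oP(1)$.
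\end{proof}

\subsection{Above the threshold: reduction to Ising spins}
\begin{prop}\label{prop:dual}
Let $1<\alpha<2$ and $1\le k=O(\log n)$. Then $\rho M_n=\OP(1+\Lambda)$ and $G_n\ge\rho M_n-\oP(1+\Lambda)$. For fixed $\tau\in(0,1]$, uniformly on $\Sp$,
\begin{equation}\label{eq:dual}
|h(x)|\le|h^{>\tau}(x)|+e^{-\|\delta(x)\|_2^2/2}\rho M_n+C\tau+\oP(1+\Lambda),
\end{equation}
where $C$ does not depend on $\tau$.
\end{prop}

\begin{proof}
Since $s_I=s_{[n]}s_{I^c}$, we have $\|h\|_\square=\rho M_n$. Proposition~\ref{prop:rem} with $u=n^{-1/\alpha}$ gives $\|h^{\le1}\|_\infty=\OP(1+\Lambda)$, and $\|h^{>1}\|_\infty=\OP(1)$. This proves the first claim.

Put $u_1=n^{-1/(2\alpha)}$, $u_2=(n\log n)^{-1/\alpha}$ and $g=h^{\le u_1}-h^{\le u_2}$. Proposition~\ref{prop:rem}, with both levels equal to $u_2$, gives $\|h^{\le u_2}\|_\infty=\oP(1+\Lambda)$. Also $\E\sum_{|a_I|>u_1}|a_I|\le C\sqrt K=o(K)$. Using \eqref{eq:l1} for the terms between $u_1$ and $\tau$, we obtain
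\begin{equation}\label{eq:g}
\|h-h^{>\tau}-g\|_\infty\le C\tau+\oP(1+\Lambda),\qquad\|h-g\|_\square=\oP(1+\Lambda).
\end{equation}

The number of terms of $g$ whose complement contains a given index is binomial with mean $O(\log^2n)$. So w.h.p.\ it is at most $\Delta=\log^3n$ for every index, and $g$ has at most $n\Delta$ terms. Flipping one spin reverses the sign of all but at most $\Delta$ terms. Therefore the maximum of $g$ on the hypercube is at least $\|g\|_\square-2\Delta u_1$. With \eqref{eq:g}, this proves the lower bound on $G_n$.

By \eqref{eq:g}, the bound \eqref{eq:dual} will follow from
\begin{equation}\label{eq:gdual}
|g(x)|\le(1+o(1))\,e^{-\|\delta\|_2^2/2}\|g\|_\square+o(1).
\end{equation}
If $\|\delta\|_2\ge\log n$, then $\langle\one_{I^c},\delta\rangle\le\sqrt k\,\|\delta\|_2\le\|\delta\|_2^2/4$. By \eqref{eq:m2}, every $|w_I(x)|$ is at most $e^{-\log^2n/4}$, and $g(x)=o(1)$.

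Otherwise put $\eta=\log^{-2}n$ and $R=\{i:\delta_i>\eta\}$, so that $|R|\le\log^6n$. The terms whose complement meets $R$ contribute at most $|R|\Delta u_1=o(1)$. Let $y_i=(\sqrt n\,x_i)^{-1}$ for $i\notin R$, and $y_i=0$ for $i\in R$. The other terms sum to
\[
\rho\,Q(y)\prod_{i=1}^n(\sqrt n\,x_i),\qquad\text{where }Q(y)=\sum_{u_2<|a_I|\le u_1}a_I\,y_{I^c}.
\]
The polynomial $Q$ is multilinear and homogeneous of degree $k$, and $|y_i|\le(1-\eta)^{-1}$. A multilinear polynomial attains its largest absolute value on a box at a vertex. Hence
\[
\rho|Q(y)|\le(1-\eta)^{-k}\|g\|_\square=(1+o(1))\|g\|_\square .
\]
The product has absolute value at most $e^{-\|\delta\|_2^2/2}$, by \eqref{eq:m2} with $I=[n]$. This proves \eqref{eq:gdual}.
\end{proof}

\subsection{Proofs of the main theorems}
\begin{proof}[Proof of Theorem \ref{thm:pure}]
If $\Lambda\to0$, Lemma~\ref{lem:mono} and Proposition~\ref{prop:under} give $A_n\le G_n\le A_n+\oP(1)$. The two largest limit points of the $|a_I|$ are distinct, so every maximizer satisfies $|w_{I_*}(x)|=1-\oP(1)$. Its location follows from \eqref{eq:m1}. If $\Lambda\not\to0$, apply Proposition~\ref{prop:fail} along a subsequence. The last claim is Proposition~\ref{prop:lower}.
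\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
Since $\Lambda\ge e^{-k/2}$, the assumptions imply $pk/(n\log n)\to\infty$. Apply Proposition~\ref{prop:rem} with $u=\tau=n^{-5}$. Here $m_p=0$ and $\rho^2v_p\le C\Lambda^2=n^{-\omega(1)}$, so $\|h^{\le\tau}\|_\infty\le n^{-4}$ w.h.p. The other sets are w.h.p.\ polynomially many and pairwise separated. By \eqref{eq:sep}, for every $x$ there is an $I$ with
\[
|h(x)-a_Iw_I(x)|\le2n^{-4},
\]
and we can take $I=I_*$ on $U=\{a_{I_*}w_{I_*}\ge A_n/2\}$.

The set $U$ consists of $2^{p-1}$ pieces, one for each allowed sign pattern. They are exchanged by sign changes that preserve $\mu$ and $w_{I_*}$. As $\beta_nn\cdot n^{-4}\to0$, their Gibbs weights agree up to a uniform factor $1+o(1)$.

For small fixed $\eps$, with probability as close to one as we wish, $A_n\ge\eps$ and $h\le(1-3\eps)A_n$ outside $U$. By Lemma~\ref{lem:chain}(a), $w_{I_*}$ is $C\sqrt p$-Lipschitz, so $h\ge(1-2\eps)A_n$ on a cap of radius $c\eps/\sqrt p$. The Gibbs weight of $U^c$ is therefore at most $\exp(-\eps^2\beta_nn+C_\eps n\log p)=o(2^{-n})$.
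\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ising}]
By passing to subsequences we may assume that $\Lambda$ converges in $[0,\infty]$. If $\Lambda\to0$, Proposition~\ref{prop:under} gives $\rho M_n\le\|h\|_\infty\le A_n+\oP(1)$, and (i) and (iii) follow. Otherwise $k=O(\log n)$. The lower bound in (i) then follows from Proposition~\ref{prop:dual} and $G_n\ge A_n$.

If $\Lambda\to\infty$, then $\|h^{>1}\|_\infty=\oP(\Lambda)$, and \eqref{eq:dual} gives the upper bound. It also gives
\[
(1-e^{-\|\delta(x)\|_2^2/2})\,\rho M_n=\oP(\Lambda)
\]
at every maximizer. Since $\rho M_n\ge c\Lambda$ w.h.p.\ by Proposition~\ref{prop:lower}, this proves (ii).

If $\Lambda$ has a finite positive limit, then $k\to\infty$. Where $\|\delta\|_2\ge\sqrt k/4$, the second term of \eqref{eq:dual} is $\oP(1)$, and the first is at most $A_n+\oP(1)$ by \eqref{eq:top}. Where $\|\delta\|_2<\sqrt k/4$, \eqref{eq:m2} gives $|w_I|\le\rho e^{k/4}\to0$ for all $I$, so the first term is $\oP(1)$. Letting $\tau\to0$ proves (i).

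Part (iii) follows from (i) and Proposition~\ref{prop:REM}. In the critical window $\Lambda\to e^{-z/2}$, which gives the limit law.
\end{proof}

We now consider the mixed model. For fixed $P$, the variables $\max_{|I|=p}|a_I|$ with $p\le P$ converge jointly in law to $(\gamma_pX_p)_{p\le P}$.

Both converse statements use the part $h_1$ of degree $n-1$. Put $W=\sum_{|I|=n-1}|a_I|$. Choose $s_i$ to be the sign of $a_{[n]\setminus\{i\}}$. If $s_{[n]}=-1$, flip the spin with the smallest $|a_{[n]\setminus\{i\}}|$. For $\alpha\ge1$, the weak law of large numbers for $\sum_{i\le n}|J_i|$, with normalization $n\log n$ when $\alpha=1$, gives w.h.p.
\begin{equation}\label{eq:last}
h_1(s/\sqrt n)\ge e^{-1/2}(1-2/n)W\ge W/2\ge c\gamma_{n-1}K_n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mixed}(a)]
If $\Gamma=\sum_p\gamma_p^\alpha=\infty$, then $\sup_p\gamma_pX_p=\infty$ almost surely, and $G_n\ge A_n\to\infty$ in probability. Assume $\Gamma<\infty$. By \eqref{eq:tail}, $A_n\Rightarrow\sup_p\gamma_pX_p$, which has the law of $\Gamma^{1/\alpha}X$.

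Suppose that $\gamma_pK_p\to0$. Corollary~\ref{cor:mix} gives $\lim_{\tau\to0}\limsup_n\P(\|h^{\le\tau}\|_\infty>\eps)=0$ for every $\eps>0$. For fixed $\tau$, the expected number of intersecting pairs in $h^{>\tau}$ is at most
\[
C\tau^{-2\alpha}\sum_{p,q}\gamma_p^\alpha\gamma_q^\alpha\min\{1,pq/n\}\to0 .
\]
For disjoint sets, \eqref{eq:m1} gives $\sum_I|w_I(x)|\le\sum_I\sum_{i\in I}x_i^2\le1$. So $\|h^{>\tau}\|_\infty\le A_n$ w.h.p., and $G_n=A_n+\oP(1)$.

Suppose instead that $\gamma_{n-1}K_{n-1}\ge\lambda>0$ along a subsequence. Since $\gamma_p\to0$, we have $\alpha\ge1$. Given $h_1$ and all $|a_I|$, the value of $h-h_1$ at the point in \eqref{eq:last} is symmetric. Hence, along the subsequence,
\[
\P(G_n-A_n\ge c\lambda/2)\ge\tfrac12\P(A_n\le c\lambda/2)-o(1),
\]
and the right side has a positive limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}(b)]
Put $b_p=\gamma_p/\log p$, and first assume that $(b_p)$ is admissible. The weights of $h/\log n$ are at most $b_p$. By \eqref{eq:tail} and dominated convergence, $A_n=\oP(\log n)$. We use the three classes of degrees from the proof of Lemma~\ref{lem:sparse}.

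\emph{Step 1: decomposition.} Apply Corollary~\ref{cor:mix} to the low and middle degrees of $h/\log n$, with $\bar\gamma=1/n$ and $\tau=n^{-1/(10\alpha)}$. It shows that the terms of $h$ in these degrees with $|a_I|\le\tau\log n$ have a sum of norm $\oP(1)$. The expected number of other terms in these degrees is $O(n^{1/10})$. So w.h.p.\ there are at most $n^{1/9}$ of them, the low ones are disjoint, and the middle ones are separated. Let $g_1$ be the sum of the low ones. Let $g_2$ be the sum of the middle ones and of all terms of high degree. Then $\|h-g_1-g_2\|_\infty=\oP(1)$.

\emph{Step 2: $g_2$ carries no free energy.} By \eqref{eq:sep}, the middle part of $g_2$ has norm at most $2A_n$. For the high part, apply Corollary~\ref{cor:mix} after dividing by $\log n$, with $\tau\to0$ so slowly that $A_n\le\tau\log n$ w.h.p. We obtain $\|g_2\|_\infty=\oP(\log n)$.

Let $U$ be the set of $x$ such that $\|\delta(x)\|_2\le\log^2n$, or $|I|\,\||x|-e_I\|_2^2\le\log^2n$ for some middle term $I$ of $g_2$. It is covered by $(n^{1/9}+1)2^n$ caps of radius $n^{-1/9}$, so $\mu(U)\le n^{-n/10}$. Outside $U$, the middle monomials are at most $e^{-\log^2n/2}$ in absolute value, by \eqref{eq:m1}. The high ones are at most $e^{-\log^4n/4}$, by \eqref{eq:m2}, and there are at most $(n+1)^{\log^2n}$ of them. Thus $g_2=\oP(1)$ uniformly outside $U$. For every fixed $t>0$ it follows that
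\[
\Phi(tg_2)\le\frac1n\log\big(e^{\oP(n)}+n^{-n/10}e^{\oP(n\log n)}\big)=\oP(1).
\]

\emph{Step 3: conclusion.} For $0<\eps\le\frac12$, convexity and Lemma~\ref{lem:nim} give
\[
F_n(\beta)\le(1-\eps)\Phi\Big(\frac{\beta g_1}{1-\eps}\Big)+\eps\,\Phi\Big(\frac{\beta g_2}\eps\Big)+\oP(1)
\le\max_If_{|I|}\Big(\frac{\beta|a_I|}{1-\eps}\Big)+\oP(1).
\]
Recall that $f_p$ vanishes on $[0,\frac14\log p]$. By \eqref{eq:tail}, with probability at least $1-C\beta^\alpha\sum_{p>P}b_p^\alpha$, we have $f_{|I|}(2\beta|a_I|)=0$ for all $|I|>P$. The same estimate holds for the limiting variables. Each $f_p$ is nondecreasing and $1$-Lipschitz. For $|I|\le P$, Lemmas~\ref{lem:mono} and~\ref{lem:nim} give the matching lower bound. Letting $n\to\infty$, then $\eps\to0$, then $P\to\infty$ proves both formulas.

\emph{Converse.} If $\sum_pb_p^\alpha=\infty$, then $\sup_pb_pX_p=\infty$ almost surely. Since $f_p(t)\ge\frac12(t-\log p)$, the lower bound just used gives $F_n(\beta)\to\infty$ in probability for every $\beta>0$.

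In the remaining case, $\alpha\ge1$ and $b_{n-1}K_{n-1}\ge\lambda>0$ along a subsequence. By \eqref{eq:last}, $W\ge c\lambda\log n$ w.h.p. Lemma~\ref{lem:chain}(a), applied to each monomial, shows that $h_1$ is $C\sqrt n\,W$-Lipschitz. So $h_1\ge W/4$ on a cap of radius $1/n$, and
\[
\Phi(\beta h_1)\ge(c\beta\lambda/4-2)\log n .
\]
This diverges for large $\beta$. Given $h_1$, the polynomial $h-h_1$ is symmetric in law. By convexity, $\Phi(\beta h)\ge\Phi(\beta h_1)$ with conditional probability at least $\frac12$. Hence $F_n(\beta)$ is not tight.
\end{proof}

\appendix
\section{Proofs of the technical lemmas}\label{app:tech}
\begin{proof}[Proof of Lemma \ref{lem:mono}]
The bound \eqref{eq:m1} follows from the AM--GM inequality and $\langle e_I,|x|\rangle=1-\frac12\||x|-e_I\|_2^2$. The constraint $\sum_i(1-\delta_i)^2=n$ says that $\sum_i\delta_i=\frac12\|\delta\|_2^2$. Hence
\[
|w_I(x)|=\rho_p\prod_{i\in I}(1-\delta_i)\le\rho_p\exp\Big(-\sum_{i\in I}\delta_i\Big),
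\]
which is \eqref{eq:m2}. Finally, average $h(s_1x_1,\dots,s_nx_n)$ over the group $\{s\in\{\pm1\}^n:s_I=1\}$. The only characters that are trivial on this group are $1$ and $s_I$, so the average is $a_Iw_I(x)$. Both the maximum and $\Phi$ are convex and invariant under sign changes, which gives the last claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
The first claim follows from Maclaurin's inequality and $N_p\le(en/p)^p$. For $p=n$ the second is \eqref{eq:m2}. Let $p<n$, $r=p/n$, $z_i=\sqrt n\,|x_i|$ and $y_i=(1-r+rz_i^2)^{1/2}$. Let $Y$ be a sum of independent Bernoulli variables with means $rz_i^2/y_i^2$. Then
\[
\frac{\sum_{|I|=p}w_I(x)^2}{N_p\rho_p^2}=\frac{\P(Y=p)}{\P(\mathrm{Bin}(n,r)=p)}\prod_{i=1}^ny_i^2 .
\]
We have $\sum_iy_i^2=n$ and $|1-y_i|=r|1-z_i^2|/(1+y_i)\ge r|\delta_i|/2$. As in the previous proof,
\[
\prod_iy_i^2\le\exp\Big(-\sum_i(1-y_i)^2\Big)\le e^{-r^2\|\delta\|_2^2/4}.
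\]
By Stirling's formula, the denominator is at least $c(nr(1-r))^{-1/2}$.

If $\|\delta\|_2^2\le n/8$, at least half of the $z_i$ lie in $[\frac12,\frac32]$, so $\operatorname{Var}Y\ge cnr(1-r)$. Fourier inversion and $|\E e^{itY}|\le e^{-(1-\cos t)\operatorname{Var}Y}$ give $\P(Y=p)\le C(\operatorname{Var}Y)^{-1/2}$. So the ratio of probabilities is bounded. If $\|\delta\|_2^2>n/8$, the ratio is at most $C\sqrt n\le C'e^{r^2\|\delta\|_2^2/8}$, because $r\ge e^{-\alpha}$. The claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
(a) Let $v\perp x$ be a real unit vector, and let $\zeta\in\mathbb C$ satisfy $|\zeta|=m^{-1/2}$. Then $\|x+\zeta v\|_2^2=1+1/m$. Each $|w_I|$ depends only on the moduli of the coordinates and is homogeneous of degree at most $m$. So $\|\psi(x+\zeta v)\|_2\le\sqrt e\,\|V\|_\infty$. Cauchy's estimate gives $\|\partial_v\psi(x)\|_2\le\sqrt{em}\,\|V\|_\infty$, and we integrate along great circles.

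(b) By scaling, assume $\eta+s=1$. Let $\mathcal N(t)$ be the covering number of $\psi(\Sp)\cup\{0\}$ at radius $t\le1$. By (a), $\mathcal N(t)\le(C\sqrt n/t)^n$.

For $t\ge2\eta$ there is a better bound. Put $R=(c^{-1}\log(2/t))^{1/2}$. If $\|\delta(x)\|_2\ge R$, then $\psi(x)$ is within distance $t$ of $0$. All other $x$ lie in $2^n$ balls of radius $R/\sqrt n$. By (a),
\[
\mathcal N(t)\le1+2^n(1+CR/t)^n\le(C/t)^{2n}.
\]
Dudley's inequality bounds the expectation by
\[
C\int_0^1\sqrt{\log\mathcal N(t)}\,dt\le C\eta\sqrt{n\log n}+C\sqrt n .
\]
Since $\eta+s=1$, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nim}]
Put $d=\sum_jp_j$, $q_j=\sum_{i\in I_j}x_i^2$, $q=\sum_jq_j$ and $f=\max_jf_{p_j}(|c_j|)$. By \eqref{eq:m1} and $p_j\ge2$,
\[
\sum_jc_jw_{I_j}(x)\le\sum_j\frac{q_j}q\,|c_j|\,q^{p_j/2}\le\min\Big\{f-\frac12\log(1-q),\ \frac14\log n\Big\}.
\]
Under $\mu$, the variable $q$ has a beta density bounded by $e^{O(d\log n)}(1-q)^{(n-d)/2-1}$. The region $1-q\ge1/n$ contributes at most $e^{nf+O(d\log n)}$ to the integral. The rest contributes at most $n^{-n/4}e^{O(d\log n)}$. This proves the upper bound.

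For fixed $p$, the vector $y=(x_i)_{i\in I}$ has density $e^{O(\log n)}(1-\|y\|_2^2)^{(n-p)/2-1}$. Restricting it to a small neighborhood of a point with coordinates $\pm\sqrt{q/p}$ and suitable signs gives the lower bound. The convergence is locally uniform in $t$, because both sides are $1$-Lipschitz.

Let $t\le\frac14\log p$. If $1-q\le p^{-1/2}$, then $-\frac12\log(1-q)\ge t$. Otherwise
\[
tq^{p/2}\le\tfrac14q\,e^{-\sqrt p/2+1/\sqrt p}\log p\le q/2\le-\tfrac12\log(1-q).
\]
So $f_p(t)=0$. The last claim follows by taking $q=1-1/p$, for which $q^{p/2}\ge\frac12$.
\end{proof}

\section{The random energy limit of the Ising model}\label{app:rem}
\begin{prop}\label{prop:REM}
If $1<\alpha<2$, $k\to\infty$ and $k=O(\log n)$, then $M_n/K_n\to E_\alpha$ in probability.
\end{prop}

\begin{proof}
\emph{Step 1: truncation.} Let $r_1\ge r_2\ge\cdots$ be the values $|a_I|$, with ties broken at random. Let $S_j$ and $\xi_j$ be the corresponding complements and signs. Fix $0<\eps<1$ and $L>2$. Since $N/n\to\infty$, binomial concentration gives $r_j=(1+\oP(1))j^{-1/\alpha}$ uniformly for $\eps n<j\le Ln$.

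Splitting at the level $(\eps n)^{-1/\alpha}$ and using \eqref{eq:tail}, we get $\E\sum_{j\le\eps n}r_j\le C\eps^{1-1/\alpha}K_n$. W.h.p.\ all $r_j$ with $j>Ln$ are at most $u=2(Ln)^{-1/\alpha}$. On this event, Hoeffding's inequality and a union bound over $s$ bound their mean contribution to $M_n$ by
\[
C\sqrt{nv_p(u)}\le CL^{1/2-1/\alpha}K_n .
\]
Both errors, divided by $K_n$, vanish as $\eps\to0$ and $L\to\infty$.

As $n^2/N\to0$, we may take the sets $S_j$ with $j\le Ln$ to be independent and uniform. It remains to study
\[
Y=\frac1n\max_s\sum_{\eps n<j\le Ln}(j/n)^{-1/\alpha}\,\xi_j\,s_{S_j}.
\]
The maximum of the negative sum has the same law, so this also handles the absolute value in $M_n$.

\emph{Step 2: upper bound.} Put
\[
\Psi(\theta)=\int_\eps^L\log\cosh(\theta t^{-1/\alpha})\,dt,\qquad\mathcal J(\theta)=\theta\Psi'(\theta)-\Psi(\theta).
\]
The function $\mathcal J$ increases continuously from $0$ to $(L-\eps)\log2$. So $\mathcal J(\theta_*)=\log2$ for a unique $\theta_*>0$. Chernoff's bound at $\theta_*$ and a union bound over $s$ give $Y\le\Psi'(\theta_*)+\oP(1)$.

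\emph{Step 3: lower bound.} Fix $0<\theta<\theta_*$ and $y<\Psi'(\theta)$. Let $Z$ count the $s$ for which the sum in $Y$ is at least $ny$. Exponential tilting by $\theta$ gives $\E Z\ge e^{n(\log2-\mathcal J(\theta))-o(n)}$, which grows exponentially. Choose $\eta>0$ so small that, for each $s$, at most $\E Z$ vectors $s'$ satisfy $|\langle s,s'\rangle|>(1-\eta)n$. Such pairs contribute at most $(\E Z)^2$ to $\E Z^2$.

For any other pair, comparison with sampling with replacement gives
\[
|\E\,s_{S_j}s'_{S_j}|\le\kappa_n:=(1-\eta)^k+k^2/n\to0 .
\]
The pairs $(\xi_js_{S_j},\xi_js'_{S_j})$ are independent over $j$, and each takes any given value with probability at most $(1+\kappa_n)/4$. Therefore
\[
\E Z^2\le\big(1+(1+\kappa_n)^{Ln}\big)(\E Z)^2,\qquad\P(Y\ge y)\ge\frac{(\E Z)^2}{\E Z^2}\ge e^{-o(n)} .
\]
Changing one pair $(S_j,\xi_j)$ changes $Y$ by at most $2\eps^{-1/\alpha}/n$. The bounded differences inequality gives $\P(|Y-\E Y|>t)\le2e^{-ct^2n}$, with $c=c(\eps,L)$. This forces $\liminf_n\E Y\ge y$. Hence $Y\to\Psi'(\theta_*)$ in probability.

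\emph{Step 4: the constant.} As $\eps\to0$ and $L\to\infty$, $\Psi(\theta)\to C_\alpha\theta^\alpha$. By convexity, $\Psi$ and $\Psi'$ converge locally uniformly on $(0,\infty)$. So $\theta_*$ converges to the solution $\theta_0$ of $(\alpha-1)C_\alpha\theta_0^\alpha=\log2$, and $\Psi'(\theta_*)\to\alpha C_\alpha\theta_0^{\alpha-1}=E_\alpha$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABP} A.~Auffinger, G.~Ben Arous and S.~P\'ech\'e, \emph{Poisson convergence for the largest eigenvalues of heavy tailed random matrices}, Ann. Inst. Henri Poincar\'e Probab. Stat. 45 (2009).
\bibitem{Boe} S.~Boettcher, \emph{Ground states of the Sherrington--Kirkpatrick spin glass with Levy bonds}, arXiv:1102.5550.
\bibitem{BI} R.~Bonnin and A.~Imbert, \emph{Spectral aspects of random heavy-tailed tensors}, arXiv:2607.24695.
\bibitem{CKS} W.-K.~Chen, H.~Kim and A.~Sen, \emph{Some rigorous results on the L\'evy spin glass model}, arXiv:2303.06084.
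\bibitem{CB} P.~Cizeau and J.-P.~Bouchaud, \emph{Mean field theory of dilute spin-glasses with power-law interactions}, J. Phys. A 26 (1993).
\bibitem{CS} A.~Crisanti and H.-J.~Sommers, \emph{The spherical $p$-spin interaction spin glass model: the statics}, Z. Phys. B 87 (1992).
\bibitem{DM} S.~Dartois and B.~McKenna, \emph{A moment-based approach to the injective norm of random tensors}, arXiv:2603.01342.
\bibitem{Der} B.~Derrida, \emph{Random-energy model: limit of a family of disordered models}, Phys. Rev. Lett. 45 (1980).
\bibitem{Dix} P.~G.~Dixon, \emph{The von Neumann inequality for polynomials of degree greater than two}, J. London Math. Soc. (2) 14 (1976).
\bibitem{Fri} A.~M.~Frieze, \emph{On the independence number of random graphs}, Discrete Math. 81 (1990).
\bibitem{GMS} D.~Galicer, S.~Muro and P.~Sevilla-Peris, \emph{Asymptotic estimates on the von Neumann inequality for homogeneous polynomials}, arXiv:1504.05547.
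\bibitem{JL} A.~Jagannath and P.~Lopatto, \emph{Existence of the free energy for heavy-tailed spin glasses}, arXiv:2211.09879.
\bibitem{Kim25} T.~Kim, \emph{Heavy-tailed mixed $p$-spin spherical model: breakdown of ultrametricity and failure of the Parisi formula}, arXiv:2506.23987.
\bibitem{Kim26} T.~Kim, \emph{A sharp universality dichotomy for the free energy of spherical spin glasses}, arXiv:2601.08599.
\bibitem{KL} T.~Kim and J.~O.~Lee, \emph{Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model with heavy-tailed interaction}, arXiv:2402.14295.
\bibitem{KTJ} J.~M.~Kosterlitz, D.~J.~Thouless and R.~C.~Jones, \emph{Spherical model of a spin-glass}, Phys. Rev. Lett. 36 (1976).
\bibitem{RX} K.~Ramanan and X.~Xie, \emph{The $\ell_r$-Levy--Grothendieck problem and $r\to p$ norms of Levy matrices}, arXiv:2404.18299.
\bibitem{SS} M.~Sawhney and M.~Sellke, \emph{Free energy universality of spherical spin glasses}, preprint (2024).
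\bibitem{Sos} A.~Soshnikov, \emph{Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails}, Electron. Commun. Probab. 9 (2004).
\bibitem{Tal} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, Springer, 2014, Chapter~5.
\bibitem{WMM} M.~J.~Wainwright, E.~Maneva and E.~Martinian, \emph{Lossy source compression using low-density generator matrix codes: analysis and algorithms}, IEEE Trans. Inform. Theory 56 (2010).
\end{thebibliography}
\end{document}
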